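# Linear Regression over Networks with Optimal Communication Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensors, vehicles and industrial devices increasingly fit shared models over networks that cannot carry all of their updates. Gatsis (2021a) bounded the regression error when two agents transmit only updates with a large performance gain, a quantity that depends on the unknown data distribution. This paper determines the exact asymptotic tradeoff between error and transmission rate for any number of agents that, as in that work, keep no data between iterations. One data-driven scheme attains the tradeoff under moment conditions alone, and no scheme improves on it in the local minimax sense. Its advantage over optimal importance sampling can be an arbitrarily large factor.

## 1. Introduction

When the data for a learning task are generated by many devices, each update sent to a server uses energy and a share of the channel. A device must therefore judge, from its own observations, whether an update is worth sending.

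Gatsis (2021a) proposed to transmit a gradient when it lowers the regression cost by at least a threshold. The main theorem there gives geometric convergence to a neighborhood of the optimum. It assumes two agents, constant gradient covariance, and access to the true cost. The same assumptions underlie the joint bound on error and communication in Gatsis (2021b). The data-driven versions of these rules have no guarantee, and neither paper has a lower bound.

A second approach transmits at random and reweights by the inverse probability. The best probabilities are known for gradient sparsification (Wangni et al., 2018), statistical subsampling (Ting and Brochu, 2018), and federated learning (Chen et al., 2022). Their optimality holds within the class of reweighted schemes. A third approach censors sensor measurements and extracts information from silence through a known noise model (Msechu and Giannakis, 2012; Zheng et al., 2014).

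Here we optimize over all transmission rules, messages and estimators, with no noise model. The optimal rule is again a threshold on a gain, with two additions. The server holds a random guess of each update, which the agent accepts by remaining silent. The agent also adds to its gradient a correction of nearly zero mean that makes silence less costly.

Section 2 formulates the problem. Section 3 first obtains the bound of Gatsis (2021a) with both error terms divided by the number of agents, without access to the true cost. It then proves the main result, Theorems 2 and 3, which gives *the optimal tradeoff including its constant*. Section 4 evaluates the tradeoff in closed form for large batches.

## 2. Problem Setup

Let $z=(x,y)\in\mathbb R^n\times\mathbb R$ have distribution $\mu$, and consider

$$\min_w\; J(w)=\tfrac12\,\mathbb E(y-x^Tw)^2. \tag{1}$$

Write $H=\mathbb Exx^T\succ0$, $\Sigma_x=H/2$, $b=\mathbb Exy$ and $w^*=H^{-1}b$. The excess error is

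$$\Delta(w)=J(w)-J(w^*)=\|\Sigma_x^{1/2}(w-w^*)\|^2.$$

Let $\mathcal M_B$ be the set of distributions with $\mathbb E\|z\|^8\le B$ and $H\succeq I/B$. The conditional mean of $y$ need not be linear in $x$.

### 2.1 Communication-efficient learning problem

There are $m$ agents and $K$ iterations, giving $T=mK$ slots. In slot $t$ one agent draws a fresh batch $z_1,\dots,z_N$ of independent samples from $\mu$. It either transmits ($\alpha_t=1$) or stays silent ($\alpha_t=0$). Broadcasts from the server are free.

In a *scheme*, each decision and message is an arbitrary measurable function of the current batch, all earlier messages and silences, and a shared random seed. The server computes its output $\hat w$ from the seed and what it has observed. For a price $\lambda>0$, the rate and the cost are

$$R_T=\frac1T\sum_{t=1}^T\mathbb E\alpha_t,\qquad \mathcal C_T(\mu)=T\,\mathbb E\Delta(\hat w)+\lambda R_T. \tag{2}$$

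This is the criterion of Gatsis (2021b), with the error measured on its natural scale $1/T$.

**Remark 1 (Scope of the setup).** As in Gatsis (2021a), agents discard untransmitted batches and we count messages rather than bits. The data-driven and gradient-norm rules of that paper are schemes in our sense. Agents that store all their data face a different problem, since each could send its sufficient statistics once at the end.

## 3. Proposed communication-efficient learning

Suppose an agent wishes to convey $v\in\mathbb R^n$. A guess $c$ is drawn with the shared seed from a finitely supported distribution $\nu$, independently of $v$. Define

$$d_\lambda(u)=\min\{\|u\|^2,\lambda\},\qquad \phi_\nu(v)=\max_{h\in\mathbb R^n}\Big\{\sum_c\nu_c\,d_\lambda(h-c)-\|h-v\|^2\Big\}. \tag{3}$$

Both functions take values in $[0,\lambda]$ and are $2\sqrt\lambda$-Lipschitz. For $\phi_\nu$, this is seen by maximizing over $h-v$.

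The agent finds a maximizer $h$ and transmits it with probability

$$a_c=\begin{cases}1&\text{if }\|h-c\|^2>\lambda,\\ 0&\text{if }\|h-c\|^2<\lambda.\end{cases} \tag{4}$$

At ties, $a_c\in[0,1]$ is chosen so that

$$\sum_c\nu_c\,[a_ch+(1-a_c)c]=v. \tag{5}$$

The server records $Y=h$ after a transmission and $Y=c$ otherwise.

**Lemma 1.** *A vector $h$ is a maximizer in (3) if and only if (4) and (5) have a solution. For fixed $v$,*

$$\mathbb EY=v,\qquad \mathbb E\|Y-v\|^2+\lambda\,\mathbb E\alpha=\phi_\nu(v)\le\lambda. \tag{6}$$

*Proof.* The function $h\mapsto d_\lambda(h-c)-\|h-v\|^2$ is the minimum of an affine function and a concave quadratic, so it is concave. Its supergradients are $2(1-a_c)(h-c)-2(h-v)$ with $a_c$ as in (4). Hence (5) is the optimality condition, and it also says that $\mathbb EY=v$. By (4),

$$\mathbb E\|Y-h\|^2+\lambda\mathbb E\alpha=\sum_c\nu_cd_\lambda(h-c).$$

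Subtracting $\|h-v\|^2$ gives (6). ∎

To make the rule measurable, we select the lexicographically smallest point of the compact set of solutions $(h,a)$.

We first use the rule within gradient descent. At iteration $k$, agent $i$ applies it to $v=\sqrt\epsilon\,g_k^i$, where $g_k^i$ is its stochastic gradient. Then $\|v\|^2$ is the first-order estimate of the performance gain. The threshold is $\lambda_k$, the distribution $\nu$ is arbitrary, and slots use independent randomness. The server sets

$$w_{k+1}=w_k-\frac{\sqrt\epsilon}{m}\sum_{i=1}^mY_k^i. \tag{7}$$

**Theorem 1 (Convergence).** *Suppose that, given the past, the $g_k^i$ are independent with mean $\nabla J(w_k)$ and $\operatorname{Tr}(\Sigma_x\operatorname{Cov}g_k^i)\le\tau+\beta\Delta(w_k)$. Let $\epsilon>0$ be such that $\rho=\|I-\epsilon H\|^2+\epsilon^2\beta/m<1$. Then*

$$\mathbb E\Delta(w_K)\le\rho^K\Delta(w_0)+\frac1m\left[\frac{1-\rho^K}{1-\rho}\epsilon^2\tau+\sum_{k=0}^{K-1}\rho^{K-1-k}\lambda_k\frac{\sum_i\mathbb E(1-\alpha_k^i)}m\right]. \tag{8}$$

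*Proof.* Condition on the past. By (6), the mean of $w_{k+1}$ is $w_k-\epsilon\nabla J(w_k)$, whose excess error is at most $\|I-\epsilon H\|^2\Delta(w_k)$. Also

$$\operatorname{Cov}Y_k^i=\epsilon\operatorname{Cov}g_k^i+\mathbb E(Y_k^i-v)(Y_k^i-v)^T,$$

and the last matrix has trace at most $\lambda_k\mathbb E(1-\alpha_k^i)$. Since $\rho<1$, we have $\epsilon\Sigma_x\preceq I$. Independence then gives

$$\mathbb E\Delta(w_{k+1})\le\rho\Delta(w_k)+\frac{\epsilon^2\tau}m+\frac{\lambda_k}{m^2}\sum_i\mathbb E(1-\alpha_k^i).$$

Take full expectations and iterate. ∎

With constant covariance $G$, take $\beta=0$, $\tau=\operatorname{Tr}(\Sigma_xG)$ and $\lambda_k=\lambda$. Up to a shift of the summation index, (8) is then the bound in Theorem 1 of Gatsis (2021a) with both error terms divided by $m$. The actual regression gradients satisfy the hypothesis for some $\tau,\beta$ whenever fourth moments exist.

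For $\nu=\delta_0$, the rule sends $v/a$ with probability $a=\min\{1,\|v\|/\sqrt\lambda\}$. This is the known importance sampling rule, and the proof above is the standard argument for unbiased updates. We now identify the best that any scheme can do.

Let $P$ be a distribution on $\mathbb R^n$ with finite second moment, and let $u_1,\dots,u_N$ be independent draws from it. Write $\bar u=\frac1N\sum_ju_j$ and $\bar f=\frac1N\sum_jf(u_j)$, and set

$$D_\lambda(P)=\sup_{f\in L^2(P;\mathbb R^n)}\Big\{\inf_{c\in\mathbb R^n}\mathbb E\,d_\lambda(\bar f-c)-\mathbb E\|\bar f-\bar u\|^2\Big\}. \tag{9}$$

Let $P_\mu$ be the law of the normalized gradient at the optimum,

$$\psi(z)=(2H)^{-1/2}x(x^Tw^*-y),$$

and let $\bar\psi$ be its average over a batch. Define

$$L_\lambda(\mu)=\mathbb E\|\bar\psi\|^2+D_\lambda(P_\mu)=\sup_f\Big\{2\mathbb E\bar\psi^T\bar f-\mathbb E\|\bar f\|^2+\inf_c\mathbb E\,d_\lambda(\bar f-c)\Big\}. \tag{10}$$

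The term $\mathbb E\|\bar\psi\|^2$ is the asymptotic error constant of centralized least squares. In (10) it suffices to take $f$ bounded with mean zero. Indeed, the objective is continuous in $L^2$, and centering $f$ cannot decrease it because $\mathbb E\psi=0$.

**Theorem 2 (Limit of all schemes).** *Let $\mu\in\mathcal M_B$, and let $\delta=\delta_T\to0$ with $T\delta^2\to\infty$. Let $\mathcal N_T$ be the set of distributions $\mu'$ with $|d\mu'/d\mu-1|\le\delta$. Every sequence of schemes, even one designed with knowledge of $\mu$, satisfies*

$$\liminf_{T\to\infty}\ \sup_{\mu'\in\mathcal N_T}\mathcal C_T(\mu')\ge L_\lambda(\mu).$$

*Proof.* We use the van Trees argument (Gill and Levit, 1995), computing the score of each message as in Barnes et al. (2020).

Fix a bounded $f$ with mean zero. Put $F=f\circ\psi/N$ and $d\mu_\theta=(1+\theta^TF)d\mu$. Draw $\theta$ from a density $\varpi$ obtained by scaling the square of a fixed smooth bump function to the ball of radius $\delta/(1+\|F\|_\infty)$. Then $\mu_\theta\in\mathcal N_T$ and $\mathbb E\|\nabla\log\varpi\|^2=O(\delta^{-2})$.

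Let $\omega(\theta)=-\Sigma_x^{1/2}w^*(\mu_\theta)$ and $\hat\omega=-\Sigma_x^{1/2}\hat w$, where $\Sigma_x$ is computed under $\mu$. Differentiating the normal equations shows that the Jacobian of $\omega$ at zero is $\mathbb E\psi F^T$. Thus

$$\operatorname{div}\omega(\theta)=\mathbb E_\mu\bar\psi^T\bar f+O(\delta). \tag{11}$$

The excess error under $\mu_\theta$ is at least $(1-\delta)\|\hat\omega-\omega(\theta)\|^2$. We may assume its expectation is finite.

We may also assume that a transmission reveals the whole batch, since the original message can be computed from it. The seed and the past determine the set $A_t$ of batches that cause silence in slot $t$. The likelihood ratio of the transcript relative to $\theta=0$ is a product over slots. A transmitted batch contributes $\prod_j(1+\theta^TF(z_j))$, and silence contributes the $\mu^N$-average of this product over $A_t$. Each factor is a positive polynomial in $\theta$. Its logarithmic gradient is

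$$W_t=\alpha_tS_\theta+(1-\alpha_t)c_t,\qquad S_\theta=\sum_j\frac{F(z_j)}{1+\theta^TF(z_j)},\qquad c_t=\mathbb E_\theta[S_\theta\mid A_t].$$

Given $\theta$, the seed and the past, $W_t$ is a conditional expectation of $S_\theta$. It therefore has mean zero, and under the same conditioning,

$$\begin{aligned}\mathbb E_\theta[\|W_t\|^2-\lambda\alpha_t]&=\mathbb E_\theta\|S_\theta\|^2-\mathbb E_\theta[(1-\alpha_t)\|S_\theta-c_t\|^2+\lambda\alpha_t]\\&\le\mathbb E_\mu\|\bar f\|^2-\inf_c\mathbb E_\mu d_\lambda(\bar f-c)+O(\delta).\end{aligned} \tag{12}$$

Here we used $S_\theta=\bar f+O(\delta)$ and $d\mu_\theta^N/d\mu^N=1+O(\delta)$. The constants do not depend on the scheme.

Let $W=\nabla\log\varpi+\sum_tW_t$. Integration by parts in $\theta$ and orthogonality of martingale differences give

$$\mathbb E(\hat\omega-\omega)^TW=\mathbb E\operatorname{div}\omega,\qquad \mathbb E\|W\|^2=O(\delta^{-2})+\sum_t\mathbb E\|W_t\|^2.$$

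Apply $T\|e\|^2\ge2e^TW-\|W\|^2/T$ with $e=\hat\omega-\omega$. By (11) and (12),

$$T\,\mathbb E\|\hat\omega-\omega\|^2+\frac\lambda T\sum_t\mathbb E\alpha_t\ge2\mathbb E_\mu\bar\psi^T\bar f-\mathbb E_\mu\|\bar f\|^2+\inf_c\mathbb E_\mu d_\lambda(\bar f-c)-O\Big(\delta+\frac1{T\delta^2}\Big).$$

The largest cost on $\mathcal N_T$ is at least $1-\delta$ times the left side. Let $T\to\infty$ and then take the supremum over $f$. ∎

### 3.1 Data-driven communication scheme

To attain $L_\lambda$, the server must learn both the guesses and the gradient correction. We need two facts, proved in the Appendix. Below, $\mathcal W$ is the 1-Wasserstein distance.

**Lemma 2.** $|D_\lambda(P)-D_\lambda(P')|\le2\sqrt\lambda\,\mathcal W(P,P')$.

**Lemma 3.** *For every distribution $\hat\pi$ on a finite set $\mathcal Q\subset\mathbb R^n$, there are a finitely supported $\nu$ and a function $r:\mathcal Q^N\to\mathbb R^n$ with $\|r\|\le2N\sqrt\lambda$ and*

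$$\mathbb E_{\hat\pi}\big[2\bar u^Tr+\|r\|^2+\phi_\nu(\bar u+r)\big]=D_\lambda(\hat\pi). \tag{13}$$

*Moreover, for every distribution $\pi$ on $\mathcal Q$ and every $u\in\mathcal Q$, with $\zeta=\|\pi-\hat\pi\|_1$,*

$$\|\mathbb E_\pi r\|\le N^2\sqrt\lambda\,\zeta^2,\qquad \Big\|\sum_j\mathbb E_\pi[r\mid u_j=u]\Big\|\le2N^3\sqrt\lambda\,\zeta. \tag{14}$$

*The arguments of $r$ are independent, and conditioning means fixing one argument.*

The bias in (14) is quadratic in $\zeta$, so a vanishing fraction of the slots suffices to learn the correction. The plan of a pilot estimate followed by a discretized design is taken from work on private estimation (Steinberger, 2024).

Set $T_0=m\lceil K^{0.9}\rceil$, $\Lambda=T^{1/(40n)}$ and $\mathcal Q=\{u\in\Lambda^{-1}\mathbb Z^n:\|u\|\le\Lambda\}$. If $\|u\|\le\Lambda$, let $[u]\in\mathcal Q$ be obtained by rounding each coordinate toward zero. Otherwise let $[u]=0$. Then

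$$\|u-[u]\|\le(\sqrt n+\|u\|^2)/\Lambda,\qquad |\mathcal Q|\le3^nT^{0.05}. \tag{15}$$

The scheme has three stages.

1. For $T_0$ slots, agents send their batches. The server forms the sample averages $\tilde H$ and $\tilde b$. If $\lambda_{\min}(\tilde H)<1/\log T$ or $\|\tilde b\|>\log T$, it resets them to $I$ and $0$. It broadcasts $\tilde H$ and $\tilde w=\tilde H^{-1}\tilde b$. In later slots, agents compute $u_j=(2\tilde H)^{-1/2}x_j(x_j^T\tilde w-y_j)$.
2. For $T_0$ slots, agents send $[u_1]$. The server forms the empirical distribution $\hat\pi$ and broadcasts $(\nu,r)$ from Lemma 3.
3. In the remaining $T_1=T-2T_0$ slots, agents apply (4) and (5) to $v=\bar u+r([u_1],\dots,[u_N])$. With $\bar Y$ the average of the recorded vectors, the server outputs
$$\hat w=\tilde w-(\tilde H/2)^{-1/2}\bar Y.$$

If $g$ is the batch gradient at $\tilde w$, then $\|\bar u\|^2=\frac12g^T\tilde H^{-1}g$ is the estimated gain of a Newton step. After stage 1, each message is one vector in $\mathbb R^n$. Charging $2N$ messages for each raw batch would only change the constant below.

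**Theorem 3 (Optimal convergence).** *There is $C=C(B,n,N,m,\lambda)$ such that, for all $T\ge C$ and all $\mu\in\mathcal M_B$, this scheme satisfies*

$$T\,\mathbb E[J(\hat w)-J(w^*)]+\lambda R_T\le L_\lambda(\mu)+CT^{-1/(40n)}. \tag{16}$$

*The scheme uses neither $\mu$ nor $B$. With $\mathcal N_T$ as in Theorem 2,*

$$\lim_{T\to\infty}\ \inf_{\rm schemes}\ \sup_{\mu'\in\mathcal N_T}\mathcal C_T(\mu')=L_\lambda(\mu). \tag{17}$$

*Proof.* The constant $C$ may change between lines. Let $\mathbb E'$ denote expectation given the first two stages, and let $\pi$ be the law of $[u_1]$ given stage 1. Put $\zeta=\|\pi-\hat\pi\|_1$ and $\eta=\|\tilde H-H\|+\|\tilde b-b\|$, the latter computed before any reset. The fourth moment bound for independent sums gives

$$\mathbb E\eta^4\le CT_0^{-2}\le CT^{-1.8},\qquad \mathbb E\zeta^4\le C|\mathcal Q|^4T_0^{-2}\le CT^{-1.6}.$$

Hence the event $E=\{\eta+\zeta\le T^{-0.1}\}$ fails with probability at most $CT^{-1.2}$.

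The reset ensures that $\|\tilde H^{-1}\|\le\log T$ and $\|\tilde w\|\le\log^2T$ always hold. By (6) and the bound on $r$, it follows that $\mathbb E'\Delta(\hat w)\le C\log^6T$. So $E^c$ contributes at most $CT^{-0.2}\log^6T$ to the cost.

On $E$ there is no reset for large $T$, and

$$\tilde H\succeq I/(2B),\qquad \|\tilde w-w^*\|\le C\eta,\qquad \|u_j-\psi(z_j)\|\le C\eta\|z_j\|^2. \tag{18}$$

For a slot in stage 3, (6) gives

$$\mathbb E'[\|Y\|^2+\lambda\alpha]=\mathbb E'\|\bar u\|^2+\mathbb E'\big[2\bar u^Tr+\|r\|^2+\phi_\nu(\bar u+r)\big].$$

The first term on the right is at most $\mathbb E\|\bar\psi\|^2+C\eta$. For fixed $r$, the last bracket is $C$-Lipschitz in $\bar u$. By (15), replacing each $u_j$ by $[u_j]$ changes its expectation by at most $C/\Lambda$.

On the grid, the bracket is bounded by $C\Lambda$. Replacing $\pi^N$ by $\hat\pi^N$ therefore costs at most $C\Lambda\zeta$, and by (13) the result is $D_\lambda(\hat\pi)$. Also, $\mathcal W(\hat\pi,P_\mu)\le\Lambda\zeta+C/\Lambda+C\eta$. Since $\eta+\zeta\le\Lambda^{-2}$ on $E$, Lemma 2 yields

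$$\mathbb E'[\|Y\|^2+\lambda\alpha]\le L_\lambda(\mu)+C/\Lambda\quad\text{on }E. \tag{19}$$

The conditional bias is

$$\mathbb E'\hat w-w^*=(I-\tilde H^{-1}H)(\tilde w-w^*)-(\tilde H/2)^{-1/2}\mathbb E_\pi r.$$

By (14) and (18), its norm on $E$ is at most $C(\eta^2+\zeta^2)$. The recorded vectors are conditionally independent, and $\tilde H^{-1/2}H\tilde H^{-1/2}\preceq(1+C\eta)I$. Thus, on $E$,

$$T\,\mathbb E'\Delta(\hat w)\le CT(\eta^4+\zeta^4)+(1+C\eta)\frac T{T_1}\mathbb E'\|Y\|^2.$$

The first term has expectation $O(T^{-0.6})$. We have $T/T_1=1+O(T^{-0.1})$, and the first two stages add $O(T^{-0.1})$ to the rate. Together with (19), this proves (16).

For large $T$, every $\mu'\in\mathcal N_T$ lies in $\mathcal M_{2B}$, and its normalized gradient differs from $\psi(z)$ by at most $C\delta\|z\|^2$. Hence $\mathcal W(P_{\mu'},P_\mu)$ and the difference of the second moments are $O(\delta)$. Lemma 2 gives $|L_\lambda(\mu')-L_\lambda(\mu)|\le C\delta$. Now (17) follows from (16) and Theorem 2. ∎

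The function $L_\lambda$ also determines how often the agents transmit.

**Theorem 4 (Communication guarantee).** *Fix $\mu\in\mathcal M_B$. For the scheme of Theorem 3, every limit point $p$ of $R_T$ satisfies*

$$L_{\lambda'}(\mu)\le L_\lambda(\mu)+(\lambda'-\lambda)p\quad\text{for all }\lambda'>0. \tag{20}$$

*In particular, $L_\lambda$ is concave in $\lambda$. Wherever it is differentiable,*

$$R_T\to p=\partial_\lambda L_\lambda,\qquad \limsup_{T\to\infty}T\,\mathbb E\Delta(\hat w)\le L_\lambda-\lambda p.$$

*Proof.* Fix a bounded $f$ and evaluate $\bar f$ at $\psi(z_1),\dots,\psi(z_N)$. In stage 3, for either value of $\alpha$,

$$\|Y-\bar f\|^2+\lambda'\alpha\ge d_{\lambda'}(\bar f-c).$$

The guess is independent of the batch, and $Y$ has mean $v$ given the batch. Therefore

$$\mathbb E'[\|Y\|^2+\lambda'\alpha]\ge2\mathbb E'v^T\bar f-\mathbb E\|\bar f\|^2+\inf_c\mathbb E\,d_{\lambda'}(\bar f-c).$$

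The second bound in (14) gives $\mathbb E'r^T\bar f=O(\zeta)$. With (18), this shows that $\mathbb E'v^T\bar f=\mathbb E\bar\psi^T\bar f+o(1)$ uniformly on $E$. Subtract (19), average over the first two stages, and let $T\to\infty$ along the subsequence defining $p$. The supremum over $f$ gives (20). The other claims follow from (20) and (16). ∎

By Theorem 2, no scheme with rate at most $p+o(1)$ throughout $\mathcal N_T$ has a smaller worst-case error constant there than $L_\lambda-\lambda p$.

We next compare with importance sampling. If a batch is sent with probability $a$ and reweighted by $1/a$, the asymptotic error constant is $\mathbb E[\|\bar\psi\|^2/a]$. Optimizing the probabilities, as in Ting and Brochu (2018) and Chen et al. (2022), gives the cost

$$L_\lambda^{\rm IS}=\mathbb E\inf_{0<a\le1}\big\{\|\bar\psi\|^2/a+\lambda a\big\}=\mathbb E\|\bar\psi\|^2+\mathbb E\phi_{\delta_0}(\bar\psi).$$

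**Proposition 1.** *If $\mathbb P(\bar\psi=0)=0$, then $L_\lambda<L_\lambda^{\rm IS}$ for every $\lambda>0$.*

*Proof.* The objective in (9) is concave, continuous and coercive on $L^2$, so it has a maximizer $f$. Then

$$D_\lambda(P_\mu)\le\mathbb E[d_\lambda(\bar f)-\|\bar f-\bar\psi\|^2]\le\mathbb E\phi_{\delta_0}(\bar\psi).$$

Suppose the second inequality is an equality. By Lemma 1, almost surely $a\bar f=\bar\psi\ne0$ with $a$ as in (4). Thus $\|\bar f\|^2\ge\lambda$ and $\mathbb Ed_\lambda(\bar f)=\lambda$. Any $c$ in the support of $\bar f$ has $\mathbb Ed_\lambda(\bar f-c)<\lambda$, so the first inequality is strict. ∎

**Remark 2 (Other approaches in the literature).** Inverse probability weighting has previously been improved by using a correct parametric likelihood (Wang and Kim, 2020) or by stratifying a centrally held dataset (Wang et al., 2026). Neither is available here. Shared randomness is an established tool for unbiased quantization under a bit budget (Ben Basat et al., 2022; Jiang et al., 2026). The closest analogue of (17) known to us is the efficiency theorem of Steinberger (2024), for a scalar parameter in a parametric model under local privacy. To our knowledge, formula (10) and its attainment without a parametric model are new.

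## 4. Numerical results

The values in this section come from a closed formula, not from simulation. Assume that $\mu\in\mathcal M_B$ and that $y-x^Tw^*$ is independent of $x$, with mean zero and variance $\sigma^2>0$. Then $\mathbb E\psi\psi^T=\gamma I$ with $\gamma=\sigma^2/2$. The data need not be Gaussian.

**Proposition 2 (Large batches).** *For $t>0$, let*

$$p=\mathbb P(\chi_n^2>t),\qquad \kappa=1/\mathbb P(\chi_{n+2}^2>t),\qquad \ell=\gamma t\kappa^2.$$

*Then $NL_{\ell/N}\to n\gamma\kappa+\ell p$ as $N\to\infty$.*

The proof is in the Appendix. As $t$ increases, $\ell$ increases through all of $(0,\infty)$, and the chi-square densities give $n\gamma\,d\kappa=-\ell\,dp$. So the limit has derivative $p$ in $\ell$, and the supergradients of the concave functions $\ell\mapsto NL_{\ell/N}$ converge to $p$.

Now let $T\to\infty$ and then $N\to\infty$. By Theorems 2 and 4, the optimal error at rate $p$ is $\kappa$ times the centralized error $n\sigma^2/(2NT)$. The factor $\kappa$ is the inverse Fisher information of a standard Gaussian location model censored on a ball. It is attained here without knowledge of the noise law.

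For importance sampling at rate $p$, Cauchy–Schwarz gives $\mathbb E[\|\bar\psi\|^2/a]\ge(\mathbb E\|\bar\psi\|)^2/p$. Its limiting factor is therefore at least $(\mathbb E\chi_n)^2/(np)$. For $n=2$, the dimension of the first experiment in Gatsis (2021a), the errors relative to centralized learning are as follows.

| Rate $p$ | Uniform sampling, $1/p$ | Importance sampling, at least $\pi/(4p)$ | Proposed scheme, $1/[p(1+\ln(1/p))]$ |
|---|---|---|---|
| 0.5 | 2 | 1.57 | 1.18 |
| 0.1 | 10 | 7.85 | 3.03 |
| 0.01 | 100 | 78.5 | 17.8 |
| 0.001 | 1000 | 785 | 126 |

The ratio of the last two columns is $\frac\pi4(1+\ln(1/p))$, which is unbounded as $p\to0$.

## 5. Concluding remarks

For agents that decide from their current batch, $L_\lambda$ is the exact local minimax cost of linear regression over a network, and a data-driven threshold rule attains it. The communication guarantee concerns the transmission rate. We do not claim the finite total count that Gatsis (2021a) obtains from access to the true cost.

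The optimality is asymptotic, with the dimension, batch size and number of agents fixed. The remainder in (16) decays slowly in high dimension, and the design in Lemma 3 has size exponential in $nN$. A computationally efficient design with the same constant remains open.

## Appendix A. Technical Results

**Proof of Lemma 2.** Draw independent pairs $(u_j,u_j')$ from a coupling of $P$ and $P'$. Given $f$, set

$$h=\bar f+\bar u'-\bar u,\qquad f'(u')=u'+\mathbb E[f(u)-u\mid u'].$$

Then $\bar f'=\mathbb E[h\mid u_1',\dots,u_N']$. By the concavity shown in Lemma 1 and Jensen's inequality, for every $c$,

$$\begin{aligned}\mathbb E[d_\lambda(\bar f'-c)-\|\bar f'-\bar u'\|^2]&\ge\mathbb E[d_\lambda(h-c)-\|h-\bar u'\|^2]\\&\ge\mathbb E[d_\lambda(\bar f-c)-\|\bar f-\bar u\|^2]-2\sqrt\lambda\,\mathbb E\|u_1-u_1'\|.\end{aligned}$$

Take the infimum over $c$ and the supremum over $f$. Then optimize the coupling and exchange $P$ and $P'$. ∎

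**Proof of Lemma 3.** Work on $\Omega=(\operatorname{supp}\hat\pi)^N$ under $\hat\pi^N$. Let $\mathcal A$ be the finite-dimensional space of functions $\bar f$. At $h\in\mathcal A$, the objective in (9) is the minimum over nonempty $S\subseteq\Omega$ of

$$G_S(h)=\lambda\,\mathbb P(S^c)+\mathbb E[\mathbf 1_S\|h-c_S\|^2]-\mathbb E\|h-\bar u\|^2,\qquad c_S=\mathbb E[h\mid S].$$

The empty set can be omitted because any singleton gives a smaller value.

Let $h$ maximize the objective, and call $S$ active if it attains the minimum at $h$. For an active $S$,

$$\mathbb Ed_\lambda(h-c_S)\le\lambda\mathbb P(S^c)+\mathbb E[\mathbf 1_S\|h-c_S\|^2]=\inf_c\mathbb Ed_\lambda(h-c).$$

Equality must hold. Hence $c_S$ attains the infimum, $\|h-c_S\|^2\le\lambda$ on $S$, and $\|h-c_S\|^2\ge\lambda$ off $S$.

The derivative of $G_S$ in direction $e\in\mathcal A$ is $2\mathbb E[(\mathbf 1_S(h-c_S)-(h-\bar u))^Te]$. Some convex combination of the active derivatives vanishes, since otherwise a separating direction would increase all active $G_S$. Denote its weights by $\nu_S$, and put

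$$\nu=\sum_S\nu_S\delta_{c_S},\qquad s=\sum_S\nu_S\mathbf 1_S(h-c_S).$$

Coinciding atoms may be listed separately. We have $\|s\|\le\sqrt\lambda$, and $h-\bar u$ is the orthogonal projection of $s$ onto $\mathcal A$.

Extend $s$ by zero to $\mathcal Q^N$. Following the Hájek projection (van der Vaart, 1998, Ch. 11), define on all of $\mathcal Q$ and $\mathcal Q^N$

$$f_s(u)=\sum_j\mathbb E_{\hat\pi}[s\mid u_j=u]-(N-1)\mathbb E_{\hat\pi}s,\qquad r=\bar f_s-s.$$

Then $\|r\|\le2N\sqrt\lambda$. Since $\mathbb E_{\hat\pi}f_s=\mathbb E_{\hat\pi}s$, substitution gives

$$\sum_j\mathbb E_{\hat\pi}[r\mid u_j=u]=0\quad\text{for all }u\in\mathcal Q. \tag{21}$$

So $r$ is orthogonal to $\mathcal A$. On $\Omega$, it follows that $\bar f_s=h-\bar u$ and $\bar u+r=h-s$.

At each point of $\Omega$, the vector $h$ and the probabilities $a_S=\mathbf 1_{S^c}$ therefore satisfy (4) and (5) for $v=\bar u+r$. By Lemma 1,

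$$\phi_\nu(\bar u+r)=\sum_S\nu_Sd_\lambda(h-c_S)-\|s\|^2.$$

Take expectations and use $\mathbb E\bar u^Tr=0$ and $\mathbb E\|s\|^2=\mathbb E\|h-\bar u\|^2+\mathbb E\|r\|^2$. This gives (13).

For (14), let $\varphi(t)=\int s\,d(\hat\pi+t(\pi-\hat\pi))^N$ on $[0,1]$. Then

$$\mathbb E_\pi r=\varphi(0)+\varphi'(0)-\varphi(1),\qquad \|\varphi''\|\le N(N-1)\sqrt\lambda\,\zeta^2,$$

and Taylor's theorem gives the first bound. Replacing $\hat\pi$ by $\pi$ changes each term in (21) by at most $(N-1)\zeta\|r\|_\infty$, which gives the second. ∎

**Proof of Proposition 2.** With $X_N=\sqrt N\bar\psi$ and $h_N=\sqrt N\bar f$,

$$NL_{\ell/N}=\sup_f\big\{2\mathbb EX_N^Th_N-\mathbb E\|h_N\|^2+\inf_c\mathbb Ed_\ell(h_N-c)\big\}.$$

By the central limit theorem, $X_N$ converges in law to $X\sim\mathcal N(0,\gamma I)$. The second moments are constant, so $\|X_N\|^2$ is uniformly integrable. Define $U(X)=\kappa X\mathbf 1\{\|X\|^2>\gamma t\}$. The identity $\mathbb E[\chi_n^2\mathbf 1\{\chi_n^2>t\}]=n/\kappa$ and rotational symmetry give

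$$\mathbb EU(X)=0,\qquad \mathbb E(X-U(X))X^T=0,\qquad \mathbb E\|U(X)\|^2=n\gamma\kappa. \tag{22}$$

For the lower bound take $f(u)=\kappa u$. The functions $d_\ell(\cdot-c)$ are uniformly bounded and Lipschitz, so their expectations converge uniformly in $c$. Anderson's inequality (1955) states that a centered Gaussian gives a centered ball at least as much mass as any translate of that ball. The limiting infimum is therefore attained at $c=0$, and the limiting value is

$$2n\gamma\kappa-\mathbb E(\kappa^2\|X\|^2-\ell)_+=n\gamma\kappa+\ell p.$$

For the upper bound, take a maximizer $f_N$ with mean zero. Comparison with the identity map in (9) shows that $\mathbb E\|f_N(\psi)-\psi\|^2\le\ell$. Choose $c=0$ and use

$$(\|h\|^2-\ell)_+\ge2U^Th-\|U\|^2-\ell\,\mathbf 1\{U\ne0\}$$

to obtain

$$NL_{\ell/N}\le\mathbb E\|U(X_N)\|^2+\ell\,\mathbb P(U(X_N)\ne0)+2\,\mathbb E(X_N-U(X_N))^Th_N. \tag{23}$$

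The first two terms converge to $n\gamma\kappa+\ell p$. It remains to show that the last tends to zero.

Write $f_N(\psi)=A_N\psi+e_N$ with $\mathbb Ee_N\psi^T=0$. The matrices $A_N$ are bounded, and the $e_N$ are centered and bounded in $L^2$. Any subsequence has a further subsequence along which $A_N\to A$ and $(X_N,\sqrt N\bar e_N)$ converges in law to some $(X,V)$.

We claim that $X$ and $V$ are independent. At frequencies $(a,a')$, the joint characteristic function before the limit differs from the product of its marginals by at most

$$\Big|\operatorname{Cov}\Big(\sqrt N\big(e^{ia^T\psi/\sqrt N}-1\big),\ \sqrt N\big(e^{ia'^Te_N/\sqrt N}-1\big)\Big)\Big|,$$

where the covariance is bilinear. The first argument converges to $ia^T\psi$ in $L^2$. The second equals $ia'^Te_N$ plus a remainder that is bounded in $L^2$ and tends to zero in $L^1$, hence weakly in $L^2$. Since $\mathbb Ee_N\psi^T=0$, the covariance tends to zero, which proves the claim.

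The product in the last term of (23) is uniformly integrable, because $\|X_N\|^2$ is uniformly integrable and $h_N$ is bounded in $L^2$. Its expectation therefore converges to $\mathbb E(X-U(X))^T(AX+V)$. This is zero by (22) and independence. ∎

## References

- T. W. Anderson (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. AMS*.
- L. P. Barnes, Y. Han and A. Özgür (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*.
- R. Ben Basat, S. Vargaftik, A. Portnoy, G. Einziger, Y. Ben-Itzhak and M. Mitzenmacher (2022). QUIC-FL: Quick unbiased compression for federated learning. arXiv:2205.13341.
- W. Chen, S. Horváth and P. Richtárik (2022). Optimal client sampling for federated learning. *TMLR*. arXiv:2010.13723.
- K. Gatsis (2021a). Linear regression over networks with communication guarantees. arXiv:2103.04140.
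- K. Gatsis (2021b). Federated reinforcement learning at the edge. arXiv:2112.05908.
- R. D. Gill and B. Y. Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.
- T. Jiang, M. Gao and S. Cai (2026). Exact minimax one-bit unbiased compression: heavy-tail necessity and finite-randomness approximation. arXiv:2609.27860.
- E. J. Msechu and G. B. Giannakis (2012). Sensor-centric data reduction for estimation with WSNs via censoring and quantization. *IEEE Trans. Signal Processing*.
- L. Steinberger (2024). Efficiency in local differential privacy. *Annals of Statistics*. arXiv:2301.10600.
- D. Ting and E. Brochu (2018). Optimal subsampling with influence functions. *NeurIPS*. arXiv:1709.01716.
- A. W. van der Vaart (1998). *Asymptotic Statistics*. Cambridge University Press.
- D. Wang, H. Wang and Q. Hu (2026). Maximum-variance-reduction stratification for improved subsampling. arXiv:2601.18075.
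- H. Wang and J. K. Kim (2020). Maximum sampled conditional likelihood for informative subsampling. arXiv:2011.05988.
- J. Wangni, J. Wang, J. Liu and T. Zhang (2018). Gradient sparsification for communication-efficient distributed optimization. *NeurIPS*.
- Y. Zheng, R. Niu and P. K. Varshney (2014). Sequential Bayesian estimation with censored data for multi-sensor systems. *IEEE Trans. Signal Processing*.
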